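# TurnFED: One Redundant Private Input Suffices for Byzantine-Robust Peer-to-Peer Learning of Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a client whose own data do not identify a model can learn it from peers, any number of which are Byzantine. We consider regression models that are real-analytic in the input and the parameter, including linear regression and networks with analytic activations. The parameter lies in a compact set of regular points. Almost every point is regular, and in linear regression every point is. Each client holds a fixed number of private random inputs, possibly one, with label noise of variance $1/T$. The benign clients are connected with a known delay. The attacker is computationally unbounded, knows the true parameter and reads every message.

We prove a dichotomy. If one of the client's inputs is redundant among the benign inputs, our protocol TurnFED attains squared error $O((\log T)^D/T)$ at any fixed confidence level. Here $D$ depends on the model, and $D=1$ for linear regression on the inputs. Otherwise no protocol is consistent against a suitable attack. In particular, $K+1$ benign inputs in the whole network suffice for a shared model with $K$ parameters. The protocol has exponential cost and very large constants. We also prove that exponential communication is necessary on some networks.

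## 1. Introduction

Clients join a federated system because their own data are insufficient. When most peers may be compromised, those same data are all that a client can trust. They must both contribute to the model and check it. These roles conflict, because an attacker who has learned a client's data can build a false model that fits them.

Existing defenses fall into three groups.

1. Redundancy-based methods outvote the attacker. For a server to recover the model exactly on every instance with $f$ faults, the data must determine it after any $2f$ clients are removed [2, 3].
2. Semi-verified methods tolerate a compromised majority by setting aside trusted data for validation [4, 5].
3. Peer-to-peer filters compare received updates with local ones [6, 7]. Their analyses assume that all benign clients sample from one distribution.

SureFED, by Heydaribeni, Zhang, Javidi, Nita-Rotaru and Koushanfar [1], addresses a harder setting. The local datasets identify the model only jointly, most clients may be compromised, and the graph is directed and time-varying. Its analysis covers linear regression under two specific attacks: a common label bias and random corruption of weights. For the first, it uses a Joint Learning assumption, under which a benign client shares a feature with each compromised neighbour. This leaves open the general question: *when can clients with insufficient data learn under arbitrary attacks?*

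We answer this question for analytic models with private inputs. The right condition is an overlap with the other *benign* clients, and a single dimension of overlap is enough. For example, let $K+1$ benign clients each hold one private random linear equation in $K$ unknowns. No client has anything to hold out. Yet all of them can learn the solution, among any fixed number of attackers, at the attack-free rate up to a logarithm. With $K$ benign clients this is impossible.

In TurnFED the clients refine candidate models one binary digit at a time, and take turns keeping one input silent. Using a small secret to select from a list comes from list decoding [8], and secret evaluation points were used to detect cheaters in [9]. Releasing secrets in small alternating steps comes from fair exchange [10]. The new difficulty here is that every checking secret is also needed for training, over an unbounded number of stages.

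Our contributions are the following.

- We give a protocol that withstands arbitrary attacks by any number of clients, under the assumptions in the abstract and one redundancy condition (Theorem 5.4).
- We show that this condition is necessary for every client whose own data are insufficient (Theorem 5.5). For a shared model this gives an exact threshold on the number of benign inputs (Corollary 5.6).
- We show that linear regression with one input per client needs $2^{\Omega(K)}$ bits per link on a network of degree four (Theorem 5.7).

## 2. Background

### 2.1 Analytic Functions

A real-analytic function on a connected domain either vanishes identically or has a zero set of measure zero. Applying this to minors shows that an analytic matrix has its maximal rank almost everywhere.

We also use Cartan's division theorem with bounds [11, Ch. II]. Let $c_1,\dots,c_r$ be holomorphic on a neighbourhood $U'$ of $p_0$. Then there are a smaller neighbourhood $U''$ and a constant $C$ with the following property. Every bounded holomorphic $F$ on $U'$ whose germ at $p_0$ lies in the ideal $(c_1,\dots,c_r)$ can be written on $U''$ as $\sum_l b_lc_l$, with $\sup_{U''}|b_l|\le C\sup_{U'}|F|$.

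### 2.2 Dithering

A *dither* $\zeta$ has density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Since $\|(\sqrt\varphi)'\|_2^2=\pi^2/4$, the Hellinger affinity of $\zeta$ and $\zeta+t$ is at least $1-\pi^2t^2/8$.

Suppose two processes produce a sequence of dithered values. After any common history their next values differ by a shift $t_l$, and $\sum_l t_l^2\le b$ along every history. Backward induction shows that the affinity of the processes is at least $1-\pi^2b/8$. Hence their total variation distance satisfies

$$\mathrm{TV}\le \tfrac{\pi}{2}\sqrt b. \tag{1}$$

## 3. Problem Statement

### 3.1 System Model

There are $N\ge2$ clients, and an unknown subset $\mathcal N^b$ of them is benign. They communicate in synchronous rounds over a time-varying directed graph. A receiver knows which neighbour sent each message.

Client $i$ has a public model $f_i(x,\theta)$ that is real-analytic on a neighbourhood of $[0,1]^d\times\mathbb R^K$. It holds a public number $r_i\ge1$ of *rows*, and we put $R=\sum_i r_i$. A row $u$ of client $i$ consists of an input $x_u$ and a label

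$$y_u=f_i(x_u,\theta^*)+\eta_u,\qquad \eta_u\sim N(0,1/T).$$

One may think of $y_u$ as the average of $T$ labels of unit variance. The inputs are uniform on $[0,1]^d$, and all inputs and noises are independent. The parameter $\theta^*$ lies in a public compact set $\Theta$.

Client $i$ outputs a predictor $\hat f_i$. Its error is measured on all possible inputs:

$$\mathrm{err}_i=\sup_{x\in[0,1]^d}|\hat f_i(x)-f_i(x,\theta^*)|.$$

Linear regression is the case $f_i(x,\theta)=\langle\phi_i(x),\theta\rangle$. Different feature maps $\phi_i$ describe non-IID and vertically partitioned data.

### 3.2 Threat Model

One attacker controls all clients outside $\mathcal N^b$ and may send arbitrary, inconsistent messages. It has unlimited computation. It knows the protocol, $\theta^*$ and the noises $\eta_u$, and it reads every link. It learns about the benign inputs, labels and private coins only through messages. There are no shared keys or signatures.

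## 4. TurnFED: Learning by Taking Turns

TurnFED runs many *sessions* in parallel. A session $s=(S,J,E,m_0)$ consists of:

- a guess $S$ of the benign set;
- a set $J\subseteq S$ of members;
- a coordinate subspace $E\subseteq\mathbb R^K$;
- a starting point $m_0$ from a finite net of $\Theta$.

Every such tuple is a session, and $L$ denotes their number. Messages of a session are flooded within $S$, and those from senders outside $S$ are ignored. A client keeps the first version of each value and replaces missing or malformed values by a default. Each member keeps its own copy $m_{s,n}$ of the session's model, with $m_{s,0}=m_0$.

The protocol has two components.

**(1) Shrinking steps.** Stage $n$ works at scale $\varepsilon_n=\lambda2^{-n}$, and a model may move by at most $2\varepsilon_n$. A model that is wrong by much more than $\varepsilon_n$ can therefore never be repaired. Its error, measured in units of $\varepsilon_n$, roughly doubles at each stage.

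**(2) Silent turns and inspection.** The first row of each client is its *guard*. Stages are grouped into turns of $g$ stages, which are assigned cyclically to the $N$ clients. During its own turn, a client does not use its guard in any session. At the next stage it inspects all its sessions with the guard. A wrong model must then fit the guard $2^g$ times more precisely than before, without any new information about it.

Let $\mathcal B$ be a closed ball containing all points within distance $4$ of $\Theta$. Let $\Lambda$ bound the norms of the first and second derivatives of all $f_i$ on $[0,1]^d\times\mathcal B$. The net and the parameters $\lambda\le1$, $g$ and $n^*$ are chosen in Appendix B.

**Algorithm 1 (TurnFED at client $i$).**

*Initialization.* Fix a dyadic partition of $[0,1]^d$ into equal cubes of diameter at most $\lambda$. For each own row $u$, flood the centre $\tilde x_u$ of the cube containing $x_u$. All sessions with $i\in J$ are *live*.

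*For $n=0,\dots,n^*-1$ and each live session $s$:*

1. For each own row $u$, except the guard during $i$'s turn, draw a fresh dither $\zeta$ and compute
$$z_u=y_u-f_i(x_u,m_{s,n})+\lambda\varepsilon_n\zeta.$$
2. If $i$'s turn has just ended and the guard has $|z_u|>(\Lambda+2)\varepsilon_n$, drop $s$ permanently.
3. Clip each $z_u$ to $\pm(\Lambda+2)\varepsilon_n$, round it to a multiple of $\lambda\varepsilon_n$, and flood it.
4. Let $z$ collect the flooded values of all non-silent rows of $J$. Let $\tilde A$ have the corresponding rows $\nabla_\theta f_j(\tilde x_u,m_0)$, where $j$ owns $u$. Find the minimum-norm $v\in E$ that minimizes $\|z-\tilde Av\|$.
5. Shorten $v$ to length at most $2\varepsilon_n$ and set $m_{s,n+1}=m_{s,n}+v$.

*Output.* Choose the live session that minimizes $|y_u-f_i(x_u,m_{s,n^*})|$ at the guard $u$, and return $f_i(\cdot,m_{s,n^*})$. If no session is live, return $0$.

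## 5. Learning and Robustness Analysis

All proofs are in the Appendix. For a row $u$ of client $i$, write $a_u(\theta)=\nabla_\theta f_i(x_u,\theta)$. Define

$$V_i(\theta)=\operatorname{span}\{a_u(\theta):u\text{ a row of }i\},\qquad W_i(\theta)=\operatorname{span}\{\nabla_\theta f_i(x,\theta):x\in[0,1]^d\}.$$

Thus $V_i$ contains the directions that client $i$ observes, and $W_i$ those that it needs.

For fixed $\theta$, the gradients of any set of rows have an almost surely constant rank. Call $\theta$ *regular* if all these ranks, and all $\dim W_i(\theta)$, take their largest values over $\mathbb R^K$. Regular parameters form an open set of full measure. In linear regression every parameter is regular.

**Assumption 5.1 (Regularity).** Every point of $\Theta$ is regular.

**Assumption 5.2 (Connectivity).** For a known $\tau$, any $\tau$ consecutive rounds contain a time-respecting path of benign clients from each benign client to each other one.

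**Definition 5.3 (Benign Joint Learning).** A benign client $i$ satisfies *Benign Joint Learning* if the gradient of its guard lies almost surely in the span of the gradients of the other benign rows. It is *deficient* if $V_i\ne W_i$ almost surely.

Both properties are evaluated at a regular parameter, and do not depend on which one. For a deficient client, Benign Joint Learning says that

$$V_i\cap\sum_{j\in\mathcal N^b\setminus\{i\}}V_j\ne\{0\}.$$

**Theorem 5.4 (Robustness of TurnFED).** Fix $N$, the models, the numbers $r_i$, a set $\Theta$ satisfying Assumption 5.1, and $\delta>0$. There are constants $C,D$ and, for each $T\ge2$, parameters for TurnFED with the following property.

For every $\theta^*\in\Theta$, every benign set and graph satisfying Assumption 5.2, and every attack, with probability at least $1-\delta$ all benign clients that satisfy Benign Joint Learning have

$$\mathrm{err}_i^2\le C\,\frac{(\log T)^D}{T}.$$

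The exponent $D$ depends only on the models and $\Theta$. If the models are polynomials in $x$, one may take $D$ to be any positive bound on their degree. The protocol uses $O(\tau\log T)$ rounds.

The protocol knows neither the benign set nor its size. The theorem also holds if the inputs have any fixed joint density. Indeed, by absolute continuity, a sufficiently small failure probability under the uniform law gives failure probability at most $\delta$ under that density.

The next theorem shows that the condition cannot be weakened.

**Theorem 5.5 (Necessity).** Let $\Theta$ have nonempty interior. Let $i$ be a deficient client that fails Benign Joint Learning in the benign set $\{i\}\cup G$. Add a set $G'$ of clients with the same models and row counts as $G$, and connect all clients to each other.

There is $\delta_0>0$ with the following property. For every protocol, even with exact labels, there are $\theta^*\in\Theta$, a choice of $G$ or $G'$ as the compromised set, and an attack such that $\mathbb P(\mathrm{err}_i>\delta_0)>\delta_0$.

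**Corollary 5.6 (Exact threshold).** Let all clients share one model, and let $q=\max_\theta\dim W_i(\theta)\le K$.

1. If the benign clients hold at least $q+1$ inputs in total, then under Assumptions 5.1 and 5.2 the guarantee of Theorem 5.4 holds for all of them.
2. If there are at least two benign clients, they hold at most $q$ inputs in total, and $\Theta$ has nonempty interior, then Theorem 5.5 applies to each of them.

Privacy is essential. Suppose the attacker knows some $\theta'\in\Theta$ that gives client $i$ the same labels as $\theta^*$. It can run $G'$ honestly with parameter $\theta'$, and $i$ cannot tell which group is benign. For the same reason, a client whose features lie in a publicly known set of coordinates cannot learn the other coordinates. So when the feature sets of [1] are public, its guarantee on all coordinates does not extend to arbitrary attacks.

TurnFED runs exponentially many sessions. In general, some exponential cost is unavoidable.

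**Theorem 5.7 (Communication).** Let $d=K$, $f_i(x,\theta)=\langle2x-\mathbf 1,\theta\rangle$ and $r_i=1$, and let $\Theta$ be the unit ball. There is $c>0$ such that, for all large $K$, some undirected graph with $2K+2$ clients and maximum degree four has the following property.

For every finite-round protocol with at most $2^{cK}$ bits per link, even with exact labels, there are $\theta^*$, a connected benign set of size $K+1$, and an attack under which some benign client has $\mathbb P(\|\hat\theta-\theta^*\|\ge1/4)\ge1/2$.

Here "$B$ bits per link" means that each link has at most $2^B$ possible transcripts.

## 6. Conclusion

For analytic models with private inputs and regular parameters, a deficient client can be protected against arbitrary Byzantine peers exactly when its data overlap with the other benign data. One redundant input is enough, however many clients are compromised.

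The result concerns what is possible as the noise decreases with the network fixed. It holds with high probability rather than in expectation, and the constant in our proof is exponential in the number of sessions. We do not know whether the logarithmic factor in Theorem 5.4 is necessary.

## Appendix

### A. Two Lemmas on the Models

Fix a benign set, and let $J^*$ be the set of its clients that satisfy Benign Joint Learning.

**Lemma A.1.** For each $\delta>0$ there are $\gamma\in(0,1]$, $C_0\ge1$ and $\lambda_0>0$ such that every $\theta^*\in\Theta$ has a coordinate subspace $E$ with two properties.

(a) If $\|m_0-\theta^*\|\le\lambda_0$, there is $\bar\theta\in m_0+E$ with $\|\bar\theta-m_0\|\le C_0\|\theta^*-m_0\|$ and $f_i(\cdot,\bar\theta)=f_i(\cdot,\theta^*)$ for all $i\in J^*$.

(b) With probability at least $1-\delta$, every matrix $A$ formed from the gradients $a_u(\theta^*)$ of the rows of $J^*$, with at most one row removed, satisfies $\|Av\|\ge\gamma\|v\|$ on $E$.

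*Proof.* Fix a regular $\theta$. The rows of a client are exchangeable. So the rows of $J^*$ are, almost surely, exactly the benign rows whose gradients lie in the span of the others. Each of them belongs to a minimal dependent set, and all members of such a set are rows of $J^*$. Hence removing one row does not change the span $F$ of the rows of $J^*$.

Let $u$ be a row of $i\in J^*$, and condition on all other inputs. This fixes $F$. The analytic map $x\mapsto\nabla_\theta f_i(x,\theta)$ lies in $F$ almost everywhere, and therefore everywhere. Thus, almost surely, the rows of $J^*$ with any one removed span

$$W(\theta)=\sum_{i\in J^*}W_i(\theta).$$

Its dimension $q$ is the same at all regular $\theta$.

Now fix $\theta_0\in\Theta$. Choose $q$ functions $f_i(x,\cdot)$, with $i\in J^*$, whose gradients at $\theta_0$ are independent, and collect them in a map $\psi$. Choose a coordinate subspace $E$ on which the derivative of $\psi$ at $\theta_0$ is invertible. Then $\theta\mapsto(\psi(\theta),P_{E^\perp}\theta)$ is a diffeomorphism from a neighbourhood of $\theta_0$ onto a box.

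On a small such neighbourhood the gradients of $\psi$ span $W(\theta)$. So every $f_i(x,\cdot)$ with $i\in J^*$ depends only on the coordinate $\psi$. For $\theta^*$ and $m_0$ near $\theta_0$, the point with coordinates $(\psi(\theta^*),P_{E^\perp}m_0)$ satisfies (a).

At $\theta_0$, each matrix in (b) is almost surely injective on $E$. So (b) holds there with some constant $2\gamma$. By uniform continuity of the gradients, it holds nearby with $\gamma$. Finitely many such neighbourhoods cover $\Theta$. ∎

For a dyadic cube $Q\subseteq[0,1]^d$ of side $w(Q)$, define

$$o_Q(h)=w(Q)\max_Q\|\nabla h\|.$$

This is a seminorm, and $h$ varies by at most $\sqrt d\,o_Q(h)$ on $Q$. For a child $Q'$ of $Q$ we have $o_{Q'}(h)\le o_Q(h)/2$.

Let $\mathcal H$ be the family of functions $t\,(f_i(\cdot,\theta)-f_i(\cdot,m))+b$, where $i\le N$, $t,b\in\mathbb R$ and $\theta,m\in\mathcal B$.

**Lemma A.2.** There are $c\in(0,1)$, constants $C_1,D$, and a nondecreasing function $p$ with $p(t)\to0$ as $t\to0$, such that for all nonconstant $h\in\mathcal H$ and all dyadic $Q$:

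(a) $o_{Q'}(h)\ge c\,o_Q(h)$ for each child $Q'$ of $Q$;

(b) the fraction of $Q$ on which $|h|\le t\,o_Q(h)$ is at most $p(t)$;

(c) $\max_{[0,1]^d}\|\nabla h\|\le C_1w(Q)^{-D}o_Q(h)$.

For polynomial models, $D$ may be any positive bound on the degree.

*Proof.* Let $x_Q$ be the lower corner of $Q$, and consider the rescaled functions

$$y\mapsto\frac{h(x_Q+w(Q)y)-h(x_Q)}{o_Q(h)},\qquad y\in[0,1]^d.$$

We claim that every sequence of them has a subsequence that converges in $C^1$ to an analytic function. The limit has maximal gradient norm $1$, so it is nonconstant.

Given the claim, a failure of (a) would produce a limit that is constant on a child cube. A failure of (b) would produce a limit with a level set of positive measure. Both are impossible. Iterating (a) gives (c) with $D=\log_2(1/c)$. For polynomials of degree at most $D$, (c) holds because $\nabla h$ has degree at most $D-1$, and all norms on such polynomials are equivalent.

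To prove the claim, we first derive a Bernstein inequality by the method of [12]. Pass to a subsequence on which $i$ is fixed and the parameters $\omega_n=(\theta_n,m_n)$ converge to some $\omega_0$. Put

$$F(z,\omega)=f_i(z,\theta)-f_i(z,m)-f_i(0,\theta)+f_i(0,m).$$

This function is bounded and holomorphic on $U\times U'$, for a connected complex neighbourhood $U$ of the cube and a neighbourhood $U'$ of $\omega_0$.

The ring of holomorphic germs at $\omega_0$ is Noetherian. So the ideal $I$ generated by all $F(x,\cdot)$ with $x\in[0,1]^d$ is generated by finitely many $F(x_l,\cdot)$. Let $\mathfrak m$ be the maximal ideal. For each $j$, the class of $F(z,\cdot)$ modulo $I+\mathfrak m^j$ is holomorphic in $z$ and vanishes on the cube. It therefore vanishes on $U$. By Krull's intersection theorem, $F(z,\cdot)\in I$ for all $z\in U$. Division with bounds now gives

$$\sup_U|F(\cdot,\omega)|\le C\max_l|F(x_l,\omega)|\qquad\text{for $\omega$ near }\omega_0.$$

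Hence the functions $F_n=F(\cdot,\omega_n)/\max_{[0,1]^d}|F(\cdot,\omega_n)|$ are uniformly bounded on $U$. By Montel's theorem, a subsequence converges on the cube, with all derivatives, to an analytic $F_\infty$. This limit is nonconstant, since it vanishes at $0$ and has maximum modulus $1$.

If one cube $Q_n$ occurs infinitely often, the claim follows. Otherwise we may assume that $w_n=w(Q_n)\to0$ and $x_{Q_n}\to x$. Some derivative of $F_\infty$ of order $k\ge1$ is nonzero at $x$. The degree-$k$ Taylor polynomial of $y\mapsto F_n(x_{Q_n}+w_ny)-F_n(x_{Q_n})$ then has norm $\Omega(w_n^k)$, while the remainder is $O(w_n^{k+1})$ in $C^1$. After normalization the remainder tends to zero, and a subsequence converges to a polynomial. ∎

### B. Proof of Theorem 5.4

We prove the theorem with failure probability $(N+2)\delta$, which suffices.

**Parameters.** Take constants in Lemma A.1 that work for all of the finitely many benign sets. Set

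$$\lambda=\frac{\gamma}{12\sqrt R(\Lambda+1)},$$

and use a net of $\Theta$ of mesh $\min\{\lambda_0,\lambda/C_0\}$. This fixes $L$. The turn length $g$ is given by Lemma B.1 below. None of these choices depends on $T$. Every model stays within $4\lambda$ of its starting point, and hence in $\mathcal B$.

Put $\sigma=\sqrt{R/(\delta T)}$. By Chebyshev's inequality, all benign noises satisfy $|\eta_u|\le\sigma$ with probability at least $1-\delta$. Let $n^*$ be the largest $n\ge0$ with $\lambda\varepsilon_n\ge\sigma$. If there is no such $n$, then $T$ is bounded, and $n^*=0$ satisfies the theorem with a large $C$. Otherwise $n^*=O(\log T)$ and $\varepsilon_{n^*}=O(T^{-1/2})$. Each stage takes $\tau$ rounds.

**One session converges.** Assume the noise bound and the event in Lemma A.1(b). Consider the session $(\mathcal N^b,J^*,E,m_0)$, where $m_0$ is the net point nearest to $\theta^*$. Flooding in this session is reliable, so its members hold the same model $m_n$. We show by induction that none of them drops it and that

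$$\|\bar\theta-m_n\|\le\varepsilon_n. \tag{2}$$

For $n=0$ this is Lemma A.1(a). Given (2), every row has $|z_u|\le(\Lambda+2\lambda)\varepsilon_n$. So inspections pass and nothing is clipped.

The segment from $m_n$ to $\bar\theta$ lies within $2\lambda$ of $m_0$, and $\|x_u-\tilde x_u\|\le\lambda$. Replacing the gradient along this segment by the row of $\tilde A$ therefore costs at most $3\Lambda\lambda\varepsilon_n$. Noise, dither and rounding each cost at most $\lambda\varepsilon_n$. Thus

$$\|z-\tilde A(\bar\theta-m_n)\|\le3\sqrt R(\Lambda+1)\lambda\varepsilon_n=\gamma\varepsilon_n/4.$$

Each row of $\tilde A$ is within $2\Lambda\lambda$ of $a_u(\theta^*)$, so $\|\tilde Av\|\ge\gamma\|v\|/2$ on $E$. The least-squares solution is therefore within $\varepsilon_n/2$ of $\bar\theta-m_n$. It is not shortened, and (2) holds for $n+1$.

**Every live session is nearly right.** Fix a benign client $i$, with guard input $x$ and guard noise $\eta$. For its copy of each session, define

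$$h_{s,n}=\frac{f_i(\cdot,\theta^*)+\eta-f_i(\cdot,m_{s,n})}{\lambda\varepsilon_n}\in\mathcal H.$$

In units of $\lambda\varepsilon_n$, the guard computes $h_{s,n}(x)+\zeta$. We call this value an *answer*. An inspection passes when the answer has modulus at most $M=(\Lambda+2)/\lambda$.

**Lemma B.1.** For all sufficiently large $g$ there is $C_2$, independent of $n^*$, $\theta^*$ and the attack, such that with probability at least $1-\delta$ every session live at the end satisfies

$$\max_{[0,1]^d}\|\nabla h_{s,n^*}\|\le C_2(n^*+1)^{D/2}.$$

*Proof.* Condition on all noises, all other inputs, and all coins other than the guard's dithers. The execution before the output step is then a deterministic function of the published point $\tilde x$ and the answers.

*Step 1: a cube that tracks what has leaked.* Put

$$\kappa=2^{-g/2},\qquad \beta=\frac{c\kappa}{2\sqrt{n^*+1}},$$

and take $g$ large enough that $\sqrt d\,\kappa\le1$. The gradient of $h_{s,0}$ has norm at most $4\Lambda/\lambda^2$. By the bound on steps, so does the gradient of $h_{s,n+1}-2h_{s,n}$.

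Let $Q_0$ be the largest dyadic cube that contains $x$, lies in the published cube, and has side at most $\beta\lambda^2/(4\Lambda)$. For every dyadic $Q\subseteq Q_0$,

$$o_Q(h_{s,0})\le\beta,\qquad |o_Q(h_{s,n+1})-2o_Q(h_{s,n})|\le\beta. \tag{3}$$

So for fixed $Q$, at each stage $o_Q-\beta$ is at least twice its previous value, and $o_Q+\beta$ is at most twice its previous value.

For the analysis only, we maintain a cube $Q\ni x$, starting from $Q_0$. Just before the guard answers at a stage, we repeatedly replace $Q$ by its child containing $x$, until $o_Q(h_{s,n})\le\kappa$ for all live $s$. Call each replacement a *refinement*.

Divide the times $0,\dots,n^*$ into *epochs* by cutting just before each inspection. Every epoch but the last ends with $g$ silent stages. Each time in an epoch is at most $2Ng$ stages after the last answering stage before that epoch, or after time $0$ if there is none. At that earlier moment $o_Q\le\kappa$ for all live sessions. By (3), the cube held at the start of the epoch satisfies

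$$o_Q(h_{s,n})\le2^{2Ng+1}\kappa \tag{4}$$

for all live sessions throughout the epoch. Each refinement at least halves $o_Q$, so an epoch contains at most $2Ng+1$ refinements.

Let $k^*=(2L+1)(2Ng+1)$. We say that *overflow* occurs if there are more than $k^*$ refinements, and we stop the process at that moment.

*Step 2: overflow is unlikely in an ideal process.* In the ideal process, each answer uses the centre of the current cube in place of $x$. The execution then depends on $x$ only through the cubes. So, given the history and the cubes so far, $x$ is uniform on the current cube.

Call an epoch *active* if it contains a refinement. Consider an active epoch other than the last epoch. Its final refinement was forced by some live session $s$ whose seminorm on the parent cube exceeded $\kappa$. By Lemma A.2(a), the new cube $Q$ has $o_Q(h_{s,n})\ge c\kappa$.

If $s$ was dropped at the inspection that opens this epoch, charge the epoch to $s$. Otherwise $s$ is still live at the next inspection, at a stage $n'\ge n+g$. By (3),

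$$o_Q(h_{s,n'})\ge2^g(c\kappa-\beta)\ge2^{g-1}c\kappa.$$

The function $h_{s,n'}$ is determined before any further refinement. The answer at stage $n'$ differs from $h_{s,n'}(x)$ by at most $1+\sqrt d\,\kappa\le2$. So passing requires $|h_{s,n'}(x)|\le M+2$. By Lemma A.2(b), this has conditional probability at most

$$p_g=p\big(2(M+2)2^{-g/2}/c\big).$$

If $s$ fails the inspection, charge the epoch to $s$.

A session is dropped only once, so it is charged at most twice. Overflow requires at least $2L+2$ active epochs. One of the first $2L+1$ must then be uncharged. Hence overflow has probability at most $(2L+1)p_g$ in the ideal process.

*Step 3: the real process is close to the ideal one.* Fix $x$. After a common history, a real answer and an ideal answer differ by a shift of at most $\sqrt d\,o_Q(h_{s,n})$.

Consider the answers given in one session while the cube stays the same. By (3), the values $(o_Q-\beta)_+$ at least double from one answer to the next, and they never exceed $\kappa$. Their squares sum to at most $4\kappa^2/3$. We have $o_Q^2\le2\beta^2+2(o_Q-\beta)_+^2$, and at most $k^*+1$ cubes are used. So along every history the squared shifts sum to at most

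$$dL\big(2\beta^2n^*+3\kappa^2(k^*+1)\big)\le4dL\kappa^2(k^*+1).$$

By (1), the probability of overflow in the real process is at most

$$(2L+1)p_g+\pi\,2^{-g/2}\sqrt{dL(k^*+1)}.$$

This does not depend on $n^*$, and it tends to $0$ as $g\to\infty$. So it is at most $\delta$ for large $g$.

*Step 4: conclusion.* Without overflow, the final cube has side at least $2^{-k^*}w(Q_0)$. This is at least a constant times $(n^*+1)^{-1/2}$. Inequality (4) holds on this cube at time $n^*$, and Lemma A.2(c) gives the result. ∎

**The output.** Apply Lemma B.1 to all benign clients, and let $i\in J^*$. The session in (2) is live, and its residual at the guard is at most $(\Lambda+1)\varepsilon_{n^*}$. The selected session has no larger residual. So its prediction at the guard is within $(\Lambda+2)\varepsilon_{n^*}$ of the truth. Lemma B.1 extends this to all inputs:

$$\mathrm{err}_i\le(\Lambda+2)\varepsilon_{n^*}+\sqrt d\,\lambda\varepsilon_{n^*}C_2(n^*+1)^{D/2}=O\big((\log T)^{D/2}T^{-1/2}\big).$$

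This proves the theorem. ∎

### C. Proofs of Theorem 5.5 and Corollary 5.6

*Proof of Theorem 5.5.* Suppose there is no such $\delta_0$. Then some sequence of protocols has $\mathrm{err}_i\to0$ in probability, uniformly over parameters and attacks.

Draw $\theta$ and $\theta'$ independently and uniformly from $\Theta$. Give $G$ exact labels from $\theta$ and $G'$ exact labels from $\theta'$, and let everyone follow the protocol. In world 1, client $i$ has labels from $\theta$ and $G'$ is compromised. In world 2, it has labels from $\theta'$ and $G$ is compromised. Both are legal attacks.

Also draw a uniform test input $x$, and put $\xi(\theta)=f_i(x,\theta)$. Along a subsequence, for almost all inputs and $x$, the prediction $\hat f_i(x)$ converges in probability to $\xi(\theta)$ in world 1 and to $\xi(\theta')$ in world 2.

Fix a regular interior point $\theta_0$ of $\Theta$. Fix inputs and $x$ for which this convergence holds, the ranks at $\theta_0$ take their almost sure values, and $\nabla\xi(\theta_0)\notin V_i(\theta_0)$. The last requirement can be met because $i$ is deficient.

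Let $Y(\cdot)$, $Z(\cdot)$ and $Z'(\cdot)$ be the label vectors of $i$, $G$ and $G'$ as functions of the parameter. Given the three label vectors, the prediction has the same law in both worlds. Clip it to a bounded interval containing $\xi(\Theta)$ and take its conditional expectation. Along a further subsequence, these expectations converge almost surely in both worlds. Their upper limit is a measurable function $e$ such that, for almost all $(\theta,\theta')$,

$$e(Y(\theta),Z(\theta),Z'(\theta'))=\xi(\theta),\qquad e(Y(\theta'),Z(\theta),Z'(\theta'))=\xi(\theta'). \tag{5}$$

The maps $Y,Z,Z'$ have constant rank near $\theta_0$, so locally they are submersions onto manifolds. Since Benign Joint Learning fails, no row of $i$ takes part in a linear dependence among the benign gradients. Hence $(Y,Z)$ and $(Y,Z')$ are local submersions onto the product manifolds. It follows that, in each world, the law of the three label vectors dominates product volume on a small product neighbourhood.

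On this neighbourhood, the first identity in (5) shows that $e$ does not depend on its third argument, up to a null set. The second shows the same for its second argument. So $e$ is almost everywhere a function of its first argument.

Therefore $\xi(\theta)$ is a function of $Y(\theta)$ for almost all $\theta$ near $\theta_0$. But $\nabla\xi(\theta_0)\notin V_i(\theta_0)$, so $(Y,\xi)$ is also a local submersion onto a product. The preimage of the graph of a function then has measure zero. This is a contradiction. ∎

*Proof of Corollary 5.6.* Fix a regular parameter and add rows one at a time. Until their gradients span $W_i$, the next gradient lies outside their span almost surely. So any $k$ rows have rank $\min\{k,q\}$.

With at least $q+1$ benign rows, each lies in the span of the others. With at most $q$, they are independent. If there are also at least two benign clients, each holds fewer than $q$ rows and is deficient. ∎

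### D. Proof of Theorem 5.7

The attack uses a covering graph, as in [13]. Step 1 uses the hidden-index idea of [14].

**The instance.** The graph has layers $0,\dots,K$ of two clients each, with all edges between consecutive layers. Choose one benign client $b_j$ uniformly in each layer, and draw $\theta\sim N(0,I/(2K))$. The benign datasets are $X_j=(a_j,\langle a_j,\theta\rangle)$, with $a_j$ uniform on $[-1,1]^K$. Put $H=(\theta,X_0,\dots,X_K)$.

Unfold the graph into its universal covering tree, and lift the benign path. Each vertex of the tree runs the program of the client that it covers. Each vertex off the path receives an independent dataset with the law of a single $X_j$. The attacker simulates all these vertices. This is a legal attack, because the links between benign and compromised clients correspond bijectively to the tree edges leaving the path.

For an interval $I$, always intersected with $[0,K]$, let $P_I$ be the experiment in which $b_j$ receives $X_j$ only for $j\in I$. All other vertices receive independent datasets. The real execution is $P_{[0,K]}$.

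Let $\Pi_j$ be the transcript on the edge $e_j=(b_j,b_{j+1})$. Let $d_j(I,I')$ be the total variation distance between the laws of $(H,b_j,b_{j+1},\Pi_j)$ under $P_I$ and $P_{I'}$.

Let $\ell=\lfloor c_0K\rfloor$ for a small constant $c_0$, and suppose that links carry $B\le2^{\ell/2}$ bits.

**Step 1: adding one distant layer.** Let $I$ contain $j$ and $j+1$. Let $I'$ extend it by one layer at distance $\ell$ from the nearer endpoint of $e_j$, with $|I'|\le2\ell+1$. We claim that $d_j(I,I')\le\alpha$, where $\alpha=e^{-\Omega(K)}$.

Let $\rho$ be the density of $(X_k)_{k\in I'}$ relative to the product of its marginals. A $K\times m$ matrix with independent, centred, unit-variance bounded entries has all singular values within $C(\sqrt m+t)$ of $\sqrt K$, with probability at least $1-2e^{-t^2}$ [15, Theorem 4.6.1]. So, outside an event of probability $e^{-\Omega(K)}$, the Gram matrix of the normalized vectors $a_k$ has eigenvalues $1+\mu_k$ with $|\mu_k|\le1/4$. For such inputs, a Gaussian integral shows that under the product law

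$$\mathbb E[\rho^2\mid a]=\prod_k(1-\mu_k^2)^{-1/2}\le(16/15)^{\ell+1}.$$

Condition on $e_j$, and for now give all vertices independent datasets. The path's vertex in the added layer is uniform among $2^\ell$ candidates $v$, independently of the execution. Let $\mathcal D$ collect the datasets of all vertices that could lie on the path in the layers of $I$. The candidates' datasets are independent of each other and of $\mathcal D$, so their conditional mutual informations satisfy

$$\sum_v \mathrm I(X_v;\Pi_j\mid\mathcal D)\le B.$$

Let $\nu_1$ be the joint law of the path, $\mathcal D$, $\Pi_j$ and the dataset of the path's vertex in the added layer. Let $\nu_0$ be the same law with that last dataset replaced by a fresh copy. Then $\mathrm{KL}(\nu_1\|\nu_0)\le B2^{-\ell}$.

Reweight $\nu_1$ by $\rho$, evaluated on the path's datasets in $I'$, and draw $H$ from its conditional law given those datasets. This gives the law of $(H,\Pi_j)$ under $P_{I'}$. The same operation on $\nu_0$ gives its law under $P_I$.

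Put $r=d\nu_1/d\nu_0$. By Cauchy–Schwarz and the inequality $(1-r)_+^2\le2(r\ln r-r+1)$,

$$d_j(I,I')\le\mathbb E_{\nu_0}[\rho\,(1-r)_+]\le e^{-\Omega(K)}+\sqrt{2(16/15)^{\ell+1}B2^{-\ell}}=e^{-\Omega(K)}.$$

**Step 2: removing all distant layers.** Cutting $e_j$ splits the tree into a lower side, containing $b_j$, and an upper side. Given $(H,b_j,b_{j+1})$, their datasets and private coins are independent. So for $a\le j<a'$, the conditional probability of a transcript $\pi$ under $P_{[a,a']}$ factors as $u_a(\pi)v_{a'}(\pi)$, with one nonnegative factor for each side. Moreover, given also $\pi$, the law of the lower side does not depend on $a'$.

Define

$$\Delta_j=d_j\big([j-\ell+1,K],\,[j-\ell+1,j+\ell]\big),$$

so that $\Delta_{K-1}=0$. The edge $e_{j-1}$ lies on the lower side of $e_j$. Step 1 and the last observation give

$$\Delta_{j-1}\le\alpha+d_{j-1}\big([j-\ell,K],[j-\ell,j+\ell]\big)\le\alpha+d_j\big([j-\ell,K],[j-\ell,j+\ell]\big).$$

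The last distance equals $\mathbb E\sum_\pi u_{j-\ell}(v_{j+\ell}-v_K)_+$. This is at most

$$\mathbb E\sum_\pi u_{j-\ell+1}(v_{j+\ell}-v_K)_++\mathbb E\sum_\pi(u_{j-\ell}-u_{j-\ell+1})_+\,v_{j+\ell}\le\Delta_j+\alpha,$$

where the second term is bounded by Step 1. Hence $\Delta_0\le2K\alpha=o(1)$.

**Step 3: the error in layer $0$.** The output of $b_0$ is determined by the lower side of $e_0$ and $\Pi_0$. So its joint law with $\theta$ in the real execution is within $o(1)$ of that under $P_{[0,\ell]}$.

Under $P_{[0,\ell]}$, the execution depends on $\theta$ only through $\ell+1\le K/2$ linear equations. The posterior is Gaussian, with variance $1/(2K)$ in at least $K/2$ orthogonal directions. So every estimate has error at least $1/4$ with probability $1-o(1)$. Also $\theta\in\Theta$ with probability $1-o(1)$. Averaging over $\theta$ and the benign path gives the required instance. ∎
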